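# A CONVERSE THEOREM FOR DETERMINISTIC DYNAMIC PROGRAMMING

Claude

*Autonomous unpublished manuscript*

## PREFACE

Abstract theories of dynamic programming list properties of a return space which suffice for the functional equation to be valid. This paper concerns the opposite question, for finite deterministic processes of unlimited duration: which criteria can be given such a return space at all?

## SUMMARY

Suppose that the ultimately periodic sequences of outcomes are ranked so that every finite deterministic process has a stationary policy which is best from all states, and one which is worst from all states. We prove that this happens if and only if the ranking is a nondecreasing function of a return generated by a multiplicative lattice of order contractions on some chain. The functional equation for that return has exactly one solution, and policy improvement finds it. The ranking need not be continuous, and it may depend on the initial outcomes. There is a corresponding theorem for criteria with values in a distributive lattice. An example shows that continuous contractions of the real line do not suffice.

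## CONTENTS

1. Introduction
2. Definitions
3. The Case of One Sign
4. The Case of Two Signs
5. The Problem
6. The Lattice Case
7. The Local Case
8. The Real Case

References

## 1. INTRODUCTION

Dynamic programming replaces a search among policies by the solution of a functional equation [1]. Brown and Strauch [5] showed that the returns in this equation need not be numbers, and may be taken from a conditionally complete regular multiplicative lattice. For processes of unlimited duration, Denardo [6] obtained a unique solution and stationary optimal policies from monotonicity and contraction. Sargent and Stachurski [17] have replaced the contraction hypothesis by one which involves only order. All of these are sufficient conditions.

Many criteria have stationary optimal policies although they come with no contraction. Gimbert and Zielonka [8, 9] characterized them, for finite deterministic games, by combinatorial conditions. Several have been brought under the functional equation one at a time, each by its own way of breaking ties. This was done for the average return by Blackwell [3], for parity by Vöge and Jurdziński [18], for priority averages in [10], and for iterated total rewards in [4]. The closest general result is that of Kozachinskiy [13]. He shows that the *continuous* real criteria of this kind are nonlinear discounted returns, to which the functional equation and policy improvement apply. Continuity excludes even the average return, and the general case is left open there. Ohlmann [16] has a characterization by ordered graphs under a different hypothesis, which concerns one player in all infinite games.

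The purpose of this paper is to settle the general case. We shall show (Theorem 3) that whenever best and worst stationary policies exist in all finite deterministic processes, the ties of the criterion can be broken so that it becomes a discounted return in a purely ordinal sense. The rule for breaking ties depends on the criterion alone, and not on the process. Thus Blackwell's passage from the average return to a discounted one has a counterpart for every such criterion.

The theorem concerns ultimately periodic sequences, which are the ones produced by policies with finite memory. Its proof uses the axiom of choice, and we make no claim about running times or about processes with chance moves.

## 2. DEFINITIONS

Let $C$ be a nonempty set of *outcomes*. A *stream* is an ultimately periodic sequence $uw^\omega=uww\cdots$, where $u$ and $w$ are finite words over $C$ and $w$ is nonempty. Let $L$ be the set of streams.

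A *process* has finitely many states, and at each state $i$ a finite nonempty set of decisions. A decision $(i,c,j)$ has an outcome $c$ and a next state $j$. A *play* is an ultimately periodic infinite sequence of consecutive decisions, and it is judged by its stream of outcomes. A *stationary policy* $\pi$ selects one decision at each state, and so yields a play $\pi(i)$ from each state $i$.

**Definition.** A *criterion* is a complete transitive relation $\preceq$ on $L$. It is *admissible* if every process has stationary policies $\pi$ and $\pi'$ such that $\pi'(i)\preceq x\preceq\pi(i)$ for every state $i$ and every play $x$ from $i$.

A *chain* is a totally ordered set. For maps $f_c$ and a word $w=c_1\cdots c_n$ we write $f_w=f_{c_1}\circ\cdots\circ f_{c_n}$.

**Definition.** A nondecreasing map $f$ of a chain into itself is a *contraction* if it has a fixed point $z$ such that $f(x)>x$ for $x<z$ and $f(x)<x$ for $x>z$. A *discounting* is a family $(f_c)_{c\in C}$ of maps of a chain $\Omega$ such that $f_w$ is a contraction for every nonempty word $w$. Its *return* is
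$$R(uw^\omega)=f_u(z_w),$$
where $z_w$ is the fixed point of $f_w$.

Uniqueness of fixed points gives $z_{w^k}=z_w$ and $f_u(z_{vu})=z_{uv}$. Hence $R$ is well defined, and $R(cx)=f_c(R(x))$.

**Example A.** On the real line, the maps $f_c(x)=r(c)+\lambda x$, with $0<\lambda<1$, give the usual discounted return.

**Example B.** Use the same formula in the field of real rational functions of a positive infinitesimal $\varepsilon$, with $\lambda=1-\varepsilon$. The average reward is the real number infinitely close to $\varepsilon R$, and so is a nondecreasing function of $R$. This is Blackwell's device [3].

**Lemma 1.** Constant maps are contractions. If $f$ and $g$ are contractions, so are their pointwise maximum $f\vee g$ and minimum $f\wedge g$.

**Proof.** The first statement is clear. The larger of the two fixed points has the required property for $f\vee g$, and the smaller has it for $f\wedge g$. ∎

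Composition of nondecreasing maps of a chain distributes on both sides over $\vee$ and $\wedge$. A discounting therefore generates a multiplicative lattice consisting entirely of contractions. This lattice obeys the laws of a regular multiplicative lattice [5] for finite joins and meets.

A *game* is a process whose states are divided between a maximizer and a minimizer, either of whom may own them all. Given a discounting, its functional equation is $F=TF$, where $F$ maps states into $\Omega$ and
$$(TF)(i)=\max_{(i,c,j)}f_c(F(j))\quad\text{or}\quad\min_{(i,c,j)}f_c(F(j))\tag{1}$$
according to the owner of $i$. The following theorem is of a familiar kind (compare [6, 13, 17]).

**Theorem 1.** For every discounting and every game:

(i) If $F\le TF$ and $F'\ge TF'$, then $F\le F'$.

(ii) The equation $F=TF$ has exactly one solution.

(iii) For this solution, every play $x$ from $i$ in which the maximizer's decisions attain the maximum in (1) has $R(x)\ge F(i)$. The dual statement holds for the minimizer.

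**Proof.** Suppose that $F(k)\le f_c(F(j))$ for every decision $(k,c,j)$ of a play $x$ from $i$. The play reaches some state $k$ with a word $u$, and then repeats a closed path with a word $w$. We have $F(k)\le f_w(F(k))$, so $F(k)\le z_w$ and $F(i)\le f_u(z_w)=R(x)$. This observation and its dual give (iii).

For (i), let the maximizer use fixed decisions attaining $TF$, and the minimizer fixed decisions attaining $TF'$. The resulting play $x$ from $i$ has $F(i)\le R(x)\le F'(i)$.

Uniqueness follows from (i). We prove existence by induction on the number of decisions, as in [8]. If each state has only one decision, the returns of the plays form a solution. Otherwise split the decisions at some state $i$, say the maximizer's, into two nonempty sets. This gives two smaller games, with operators $T_1,T_2$ and solutions $F_1,F_2$. If $F_1\ne TF_1$, then $F_1\le T_2F_1$ with strict inequality at $i$. Hence $F_1\le F_2$ and $F_1\ne F_2$. Likewise $F_2\ne TF_2$ implies $F_2\le F_1$. So one of the two is a solution. ∎

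## 3. THE CASE OF ONE SIGN

In this section and the next we work in an arbitrary directed graph, possibly infinite, with loops and multiple edges allowed. Paths are finite and directed, and may repeat edges. A *cycle* is a nonempty closed path with a specified initial vertex. We call $vu$ a *rotation* of the cycle $uv$. An *ordered group* is a group with a total order invariant under multiplication on both sides.

**Definition.** A *sign* is a set $P$ of cycles such that both $P$ and its complement are closed under rotation and under concatenation of cycles at the same vertex. A map $g$ from the edges to an ordered group, extended multiplicatively to paths, *represents* $P$ if $g(w)>1$ for $w\in P$ and $g(w)<1$ for all other cycles.

The idea of such representations is Kozachinskiy's, and he conjectured their existence for finite graphs with one vertex ([14], Conjecture 3). They are only a tool here. We need them for arbitrary graphs, together with a by-product of the construction, so we give a full proof.

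We first attach multiplicative lattices to $P$ by Girard's phase construction, in the cyclic form of [20]. The structure of related chains is studied in [12, 19].

Fix a sign $P$. Call its members and the empty paths *positive*, and the other cycles *negative*. For a set $A$ of paths from $i$ to $j$, let $A^\perp$ be the set of paths $w$ from $j$ to $i$ such that $uw$ is negative for every $u\in A$. Let $Q(i,j)$ consist of the sets with $A=A^{\perp\perp}$, ordered by inclusion. On these sets $\perp$ is an order-reversing involution.

Write $AB$ for the set of concatenations. Invariance under rotation gives
$$(A^{\perp\perp}B)^\perp=(AB)^\perp=(AB^{\perp\perp})^\perp .$$
Hence $(AB)^{\perp\perp}$ defines an associative, order-preserving product $Q(i,j)\times Q(j,k)\to Q(i,k)$, which we write as $xy$. The map $u\mapsto[u]=\{u\}^{\perp\perp}$ is multiplicative, and it sends the empty paths to units, denoted by $1$.

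**Lemma 2.**

(i) Each $Q(i,j)$ is a chain.

(ii) A cycle $w$ is in $P$ if and only if $[w]\ge1$. For $x\in Q(i,j)$ and $y\in Q(j,i)$,
$$xy<1\iff y\le x^\perp\iff x\le y^\perp\iff yx<1.\tag{2}$$

(iii) If $e,f\in Q(i,i)$ are idempotent, then $ef=fe\in\{e,f\}$.

(iv) For every $x$ there is a $z$ with $xzx=x$.

**Proof.** (i) Suppose that $\{w\}^\perp$ and $\{w'\}^\perp$ are incomparable. Then there are $u,u'$ with $uw,u'w'$ negative and $uw',u'w$ positive. The negative cycle $uwu'w'$ has the positive rotation $(wu')(w'u)$, which is impossible. So the sets $\{w\}^\perp$ form a chain. The members of $Q(i,j)$ are intersections of these sets, and hence also form a chain.

(ii) Let $N=1^\perp$ be the set of negative cycles at $i$, and let $x\in Q(i,i)$. If $x\subseteq N$, then $x$ omits the empty path, so $x<1$. If $x$ contains a positive path, then every member of $x^\perp$ is negative, so $x$ contains the empty path and $x\ge1$. Thus $x<1$ means $x\subseteq N$. Both assertions follow, since $N=N^{\perp\perp}$.

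(iii) If $1\le e\le f$, both products lie between $f$ and $ff=f$. The case $f\le e\le 1$ is similar. Now let $f<1\le e$, so that both products lie between $f$ and $e$. By (2), they are both at least $1$ or both less than $1$. In the first case $ef=e(ef)\ge e$ and $fe=(fe)e\ge e$. In the second case $ef=(ef)f\le f$ and $fe=f(fe)\le f$.

(iv) Put $y=x^\perp$. Then $xy<1$, so $xyx\le x$. If equality holds we are done. Otherwise put $z=(xyx)^\perp>x^\perp$. Then $xz\ge1$, so $xzx\ge x$. Also $(xy)(xz)<1$, so $(xz)(xy)<1$, and (2) gives $xzx\le y^\perp=x$. ∎

Adjoin a zero as the value of all undefined products. We obtain a regular semigroup whose idempotents commute, that is, an inverse semigroup ([15], Chapter 1). Thus every $x$ has a unique $x^{-1}$ with $xx^{-1}x=x$ and $x^{-1}xx^{-1}=x^{-1}$, and $(xy)^{-1}=y^{-1}x^{-1}$.

A *walk* may traverse edges in either direction. Its *letters* are edges and their formal inverses, and no cancellation is performed. Extend $[\,\cdot\,]$ to walks by $[c^{-1}]=[c]^{-1}$, and put $r(w)=[w][w]^{-1}$.

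For idempotents at the same vertex, write $e\sqsupseteq f$ if $ef=e$. By Lemma 2(iii) this is a total order, which should not be confused with $\ge$. Say that $e$ *carries* $w$ if $e\sqsupseteq r(w)$, and then put $e_w=[w]^{-1}e[w]$. The map $e\mapsto e_w$ is a $\sqsupseteq$-isomorphism from the idempotents carrying $w$ onto those carrying $w^{-1}$. We have
$$r(uv)=[u]\,r(v)\,[u]^{-1},\qquad r(uv)_u=r(u^{-1})\,r(v).$$
Hence $e$ carries $uv$ exactly when $e$ carries $u$ and $e_u$ carries $v$.

If $e$ carries $w=ucv$, call this occurrence of the letter $c$ *critical for $e$* when $e_u=r(c)$. For a nonempty walk $w$ carried by $e$,
$$w\text{ has a letter critical for }e\iff e=r(w).\tag{3}$$
Indeed, if $e\sqsupset r(w)$, then $e_u\sqsupset r(w)_u\sqsupseteq r(c)$ at every letter. For the converse, write $w=cv$. Then $r(w)_c$ equals $r(c^{-1})$ or $r(v)$. In the first case $r(w)=r(c)$ and the first letter is critical. Otherwise $v$ is nonempty, and we apply induction to $v$.

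**Lemma 3.** Every sign can be represented in an ordered group.

**Proof.** Adjoin a vertex $o$ with an edge $p_i$ to each old vertex $i$. This creates no cycles, and we work in the enlarged graph. Let $\Phi$ be the free group on the edges. Free groups can be ordered ([7], Chapter IV), and by comparing exponent sums first we can make every generator greater than $1$.

Let $e$ carry a closed walk $w$ at $i$. Let $k(w)\in\Phi$ be the product of its critical letters. The *address* of a noncritical letter is the product in $\Phi$ of the critical letters before it. Let $w_p$ be the sequence of noncritical letters with address $p$.

If $k(w)=1$, then each nonempty $w_p$ is a closed walk, at a vertex depending only on $i$ and $p$. To see this, note that the critical letters trace a closed route from $1$ in the Cayley tree of $\Phi$. If the route leaves $p$ by a letter $c$, its next return to $p$ is by $c^{-1}$. So the pieces of $w_p$ join up. The walk $w_1$ begins and ends at $i$. If $p\ne1$ has last letter $c$ in reduced form, the route first reaches $p$ by $c$ and last leaves it by $c^{-1}$. Then $w_p$ begins and ends at the terminal vertex of $c$.

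Define $\sigma(w)\in\{-1,0,1\}$ for closed walks by induction on length. Empty walks have $\sigma=0$. For other walks take $e=r(w)$ and use the first of these rules which applies.

1. If $e[w]\ne e$, then $\sigma(w)$ is $1$ or $-1$ according as $e[w]>e$ or $e[w]<e$.
2. If $k(w)\ne1$, then $\sigma(w)$ is the sign of $k(w)$ in $\Phi$ when $e\ge1$, and the opposite sign when $e<1$.
3. Otherwise $\sigma(w)=\sigma(w_p)$ for the greatest $p$ with $\sigma(w_p)\neq0$. If there is no such $p$, then $\sigma(w)=0$.

By (3), the walks $w_p$ are shorter than $w$.

These rules remain true for *any* $e$ carrying $w$. For let $e\sqsupset r(w)$. If $e[w]\neq e$, then $[w]$ compares with $r(w)$ as $e[w]$ compares with $e=e\,r(w)$. If $e[w]=e$, then no letter is critical, and rule 3 says only that $\sigma(w)=\sigma(w)$.

We prove three properties of $\sigma$, the first two by induction on the length of $uv$. In both we may suppose that $u$ and $v$ are nonempty.

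*(A) $\sigma(uv)=\sigma(vu)$.*

Suppose first that $[uv]$ is an idempotent $e$, so that $e=r(uv)=e_{uv}$. Put $f=e_u$. Then $f$ carries $vu$, with the same critical letters as $uv$ has for $e$. By (3), $f=r(vu)$, and so
$$[vu]=f[vu]=[u]^{-1}e[uv][u]=e_u.\tag{4}$$
By (2), $e\ge1$ if and only if $f\ge1$. Since $k(uv)$ and $k(vu)$ are conjugate, rule 2 treats the two walks alike. If both elements are $1$, the rotation multiplies all addresses on the left by one element of $\Phi$, and rotates each of the shorter walks. Induction then applies.

By symmetry, the remaining case is that neither $[uv]$ nor $[vu]$ is idempotent. When $[w]\ne r(w)$, we have $[w]>r(w)$ exactly when $[w]\ge1$, because $[w]=r(w)[w]$. Now use (2).

*(B) If $u,v$ are closed walks at the same vertex and $\sigma(u)\sigma(v)\ne-1$, then $\sigma(uv)$ is the sign of $\sigma(u)+\sigma(v)$.*

Suppose $\sigma(u),\sigma(v)\ge0$; the other case is symmetric. Let $e$ be the $\sqsupseteq$-greatest of $r(u)$, $r(v)$, $r(uv)$, and apply the rules to all three walks with this $e$. We have $e[u]\ge e$, $e[v]\ge e$ and $[v]\ge r(v)$. If $e[u]>e$, then
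$$e[uv]\ge e[u]\,r(v)=e\,r(uv)[u]=e[u]>e.$$
If $e[u]=e$, then $e[uv]=e[v]$. So rule 1 gives the result unless $e[u]=e[v]=e$.

In that case $e_u=e$, so $k(uv)=k(u)k(v)$. Rule 2 gives the result unless $k(u)=k(v)=1$. Then $(uv)_p=u_pv_p$ for every $p$. By (3) and the choice of $e$, some letter is critical, so these walks are shorter than $uv$. Rule 3 and induction finish the argument.

*(C) $\sigma(cc^{-1})=0$ for every letter $c$.* Here $[cc^{-1}]=r(c)$ and both letters are critical, so rule 3 applies with every $w_p$ empty.

By (A), (B) and (C), cancellation does not change $\sigma$. Thus $\sigma$ is a conjugation-invariant function on the fundamental group at $o$. By (B), $\sigma(w^{-1})=-\sigma(w)$, the zeros of $\sigma$ form a normal subgroup, and $\sigma$ orders the quotient. For an edge $c$ from $i$ to $j$, let $g(c)$ be the class of $p_icp_j^{-1}$. Then $g(w)$ has the sign $\sigma(w)$ for every cycle $w$.

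Finally, a cycle $w$ has no inverse letters, so $k(w)>1$ when $e=r(w)$. Hence rule 1 or rule 2 applies. Either gives $\sigma(w)=1$ if $[w]\ge1$ and $\sigma(w)=-1$ if $[w]<1$. By Lemma 2(ii), $g$ represents $P$. ∎

**Lemma 4.** Let $v$ be a cycle such that $vw\in P\iff v^2w\in P$ for every closed path $w$ at its vertex. Then $v$ has a rotation $v'$, with first edge $c$, such that $v'p\in P$ for every $p\in P$ beginning with $c$.

**Proof.** The hypothesis says that $[v]=[v^2]$, so $[v]=r(v)$. By (3), $v$ has a critical edge $c$. Let $v'$ be the rotation beginning there. By (4), $[v']=r(c)$. Hence $[v'p]=[p]$ whenever $p$ begins with $c$. ∎

## 4. THE CASE OF TWO SIGNS

Let $P\subseteq P'$ be signs. Call a cycle *upper* if it is in $P$, *middle* if it is in $P'\setminus P$, and *lower* otherwise. We want a single chain on which upper cycles move every point up, lower cycles move every point down, and middle cycles act as contractions.

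The difficulty is that Lemma 3 represents $P$ and $P'$ in two unrelated groups. Call the signs *adjacent* if they are distinct and no sign lies strictly between them. We show that for adjacent signs one group is enough.

**Lemma 5.** Let $P\subseteq P'$ be equal or adjacent. Then they have representations $a$ and $b$, respectively, in one ordered group $G$, with $a(c)\le b(c)$ for every edge $c$. We may also require that no nonempty product of values of $a$ and $b$ on edges equals $1$.

**Proof.** To meet the last requirement, replace $G$ by the lexicographic product $G\times\mathbb Z$, and give every $a(c)$ and $b(c)$ the integer $1$ as second coordinate. This preserves $a\le b$ and all strict inequalities. If $P=P'$, take $a=b$ from Lemma 3.

Let the signs be adjacent, and let $g$ and $h$ represent $P$ and $P'$. Fix a vertex $i$, an element $\alpha>1$ of the first group, and an element $\beta>1$ of the second. Let $\theta_i(\alpha,\beta)\in[0,\infty]$ be the infimum of $m/n$ over the positive integers $m,n$ for which some cycle $p$ at $i$ has
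$$g(p)\ge\alpha^n,\qquad h(p)\le\beta^m.\tag{5}$$
The infimum of the empty set is $\infty$. The function $\theta_i$ is nondecreasing in $\alpha$ and nonincreasing in $\beta$. Taking powers of $p$ shows that, for positive integers $j,l$,
$$\theta_i(\alpha^j,\beta^l)=(j/l)\,\theta_i(\alpha,\beta).\tag{6}$$
For a middle cycle $v$ at $i$, put $\theta(v)=\theta_i(\alpha,\beta)$ with $\alpha=g(v)^{-1}$ and $\beta=h(v)$.

*Step 1. The function $\theta$ is constant on the middle cycles.*

First, $\theta$ is invariant under rotation. Let $v=uu'$, and let $p$ satisfy (5). Then
$$g(u'p^ku)\ge g(u'u)^{-(kn-1)},\qquad h(u'p^ku)\le h(u'u)^{km+1}.$$
Letting $k\to\infty$ gives $\theta(u'u)\le m/n$. Hence $\theta(u'u)\le\theta(uu')$, and equality follows by symmetry.

Next, monotonicity gives $\theta(vp)\le\theta(v)$ when $p$ is upper and $v,vp$ are middle. It gives $\theta(vq)\ge\theta(v)$ when $q$ is lower and $v,vq$ are middle.

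Finally, if $v,v'$ are middle cycles at $i$, then $\theta(vv')$ lies between $\theta(v)$ and $\theta(v')$. We use Hölder's theorem in the following form ([7], Chapter IV): the convex subgroup generated by an element $\gamma>1$ of an ordered group has a nondecreasing homomorphism into the additive reals which sends $\gamma$ to the number $1$. Let $\alpha',\beta'$ correspond to $v'$. Let $\varphi$ and $\psi$ be the homomorphisms for $A=\alpha'\alpha$ and $B=\beta\beta'$, so that $\theta(vv')=\theta_i(A,B)$.

Suppose that $\varphi(\alpha)\le\psi(\beta)$ and $\psi(\beta)>0$. For large $k$ put $j=\lfloor k\varphi(\alpha)\rfloor+1$ and $l=\lceil k\psi(\beta)\rceil-1$. Then $\alpha^k<A^j$ and $\beta^k>B^l$, so (6) gives $\theta(v)\le(j/l)\theta(vv')$. In the limit, $\theta(v)\le\theta(vv')$.

Suppose instead that $\varphi(\alpha)\ge\psi(\beta)$ and $\varphi(\alpha)>0$. Put $j=\lceil k\varphi(\alpha)\rceil-1$ and $l=\lfloor k\psi(\beta)\rfloor+1$. The inequalities are reversed, and we get $\theta(v)\ge\theta(vv')$.

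The same two statements hold for $v'$. Since $\varphi(\alpha)+\varphi(\alpha')=\psi(\beta)+\psi(\beta')=1$, each of the two hypotheses holds for at least one of $v,v'$. This proves the claim.

These three facts show that $P\cup\{v\text{ middle}:\theta(v)<t\}$ is a sign for every $t>0$. By adjacency, $\theta$ is constant.

*Step 2. We may assume that the constant is $\infty$.*

Suppose that it is $t$, with $0<t<\infty$. Take a middle cycle $v$ and a cycle $p$ satisfying (5) for some $m,n$. Since $t>0$, we may take $n$ as large as possible for this $p$. The cycle $p$ is upper, and $v'=v^{n+1}p$ has $\alpha^{-1}\le g(v')<1$ and $h(v')\ge\beta^2$. Thus $v'$ is middle and $\theta(v')\le t/2$, a contradiction.

Suppose that the constant is $0$. Pass to the complements of $P'$ and $P$. They are adjacent, have the same middle cycles, and are represented by $h$ and $g$ with the orders reversed. The lemma for this pair implies the lemma for the original pair, on reversing the order of $G$ and exchanging $a$ and $b$.

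If the new function $\theta$ were finite at $v$, some cycle $q$ would have $h(q)\le\beta^{-n'}$ and $g(q)\ge\alpha^{-m'}$, with $m',n'>0$. Choose $p$ satisfying (5) with $mm'<nn'$. The cycle $p^{m'}q^n$ then has $g\ge1$ and $h<1$, contrary to $P\subseteq P'$. So the new constant is $\infty$.

From now on, therefore, for every middle cycle $v$ and every cycle $p$ at its vertex,
$$vp\in P\quad\Longrightarrow\quad h(p)>h(v)^m\ \text{ for all }m\ge1.\tag{7}$$

*Step 3. Construction of $a$ and $b$.*

Let $v$ be middle. We check the hypothesis of Lemma 4. If $vw\notin P$, then $v^2w\notin P$. Suppose that $vw\in P$ but $v'=v^2w\notin P$. Then $v'$ is middle and $g(v')>g(v)$, so $v'w\in P$. But $h(w)<h(v')$, contrary to (7).

By Lemma 4 and (7), we may rotate $v$ so that its first edge $c$ has the following property, where $\beta=h(v)$: every $p\in P$ beginning with $c$ has $h(p)>\beta^m$ for all $m$.

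Put $b=h$. Put $a(c)=\beta^{-2}h(c)$, and let $a=h$ on the other edges. Then $a\le b$ and $a(v)\le\beta^{-1}<1$.

Let $p\in P$ contain $c$ exactly $k$ times. If $k=0$, then $a(p)=h(p)>1$. Otherwise let $u_j$ be the part of $p$ before the $j$-th occurrence, and put $\gamma_j=h(u_j)\beta h(u_j)^{-1}$. Then
$$a(p)=\gamma_1^{-2}\cdots\gamma_k^{-2}\,h(p).$$
Apply the property of $c$ to the rotation of $p$ at the $j$-th occurrence, and conjugate by $h(u_j)$. This gives $h(p)>\gamma_j^{2k}$. Using the greatest $\gamma_j$, we obtain $a(p)>1$.

Now pass to $G\times\mathbb Z$ as above. Then $a$ represents a sign which contains $P$, is contained in $P'$, and omits $v$. By adjacency this sign is $P$. ∎

**Theorem 2.** For any signs $P\subseteq P'$ there are a nonempty chain $K$ and nondecreasing maps $f_c:K\to K$, one for each edge, such that:

- $f_w(x)>x$ for all $x$, if $w$ is upper;
- $f_w(x)<x$ for all $x$, if $w$ is lower;
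- $f_w$ is a contraction, if $w$ is middle.

**Proof.** First let the signs be equal or adjacent. Take $K=G$ from Lemma 5, and put
$$f_c(x)=\operatorname{median}\{a(c)x,\ 1,\ b(c)x\},\qquad \delta_w(x)=f_w(x)\,x^{-1}.$$
Then $\delta_c(x)=\operatorname{median}\{a(c),x^{-1},b(c)\}$ and $\delta_{uv}(x)=\delta_u(f_v(x))\,\delta_v(x)$. By induction, $\delta_w$ is nonincreasing and $a(w)\le\delta_w\le b(w)$. This settles the upper and lower cycles.

Also by induction, finitely many points cut $G$ into closed intervals, on each of which $f_w$ is either constant or left multiplication by a product of values of $a$ and $b$. The product is $b(w)$ on the lowest interval and $a(w)$ on the highest.

Let $w$ be middle, so that $a(w)<1<b(w)$. Then there are consecutive cut points $x_0<x_1$ with $f_w(x_0)>x_0$ and $f_w(x_1)\le x_1$. Between them $f_w$ must be a constant $z$. Since $x_0<z\le x_1$, the point $z$ is fixed.

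If there were two fixed points, all points between them would be fixed, because $\delta_w$ is monotone. One of the closed intervals would then contain two fixed points. This is impossible, since none of the products equals $1$. Thus $z$ is the only fixed point, and monotonicity of $\delta_w$ shows that $f_w$ is a contraction.

In general, choose a maximal chain of signs between $P$ and $P'$. The union and the intersection of a nonempty chain of signs are signs, so the maximal chain is closed under these operations. Its consecutive members are adjacent. Each middle cycle $w$ lies in $P_2\setminus P_1$ for exactly one consecutive pair $(P_1,P_2)$: here $P_1$ is the union of the members omitting $w$, and $P_2$ is the intersection of those containing it.

Apply the first part to every consecutive pair, and also to $(P,P)$. Let $K$ be the ordered sum of the resulting chains, with pairs of smaller signs placed higher and $(P,P)$ at the top. Let $f_c$ act on each summand as before. An upper cycle moves every point up, and a lower cycle moves every point down. A middle cycle is a contraction on its own summand, moves all points of higher summands down, and moves all points of lower summands up. ∎

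## 5. THE PROBLEM

We can now determine which criteria come from a discounting. Write $x\prec y$ when $y\preceq x$ fails.

**Theorem 3.** For a criterion $\preceq$ on the set $L$ of ultimately periodic sequences, the following are equivalent.

(a) The criterion is admissible.

(b) There is a discounting, on some chain, such that $R(x)\le R(y)$ implies $x\preceq y$.

(c) There is a strict total order $<$ on $L$, extending $\prec$, with two properties: $x<y$ implies $cx<cy$; and $wx$ lies strictly between $x$ and $w^\omega$ whenever $x\ne w^\omega$.

**Proof that (a) implies (b).** We begin with necessary conditions of the kind used in [8, 9]. Write $x\preceq' y$ if $ux\preceq uy$ for every word $u$, including the empty word.

This transitive relation is complete. Otherwise $ux\prec uy$ and $vy\prec vx$ for some $u,v,x,y$. Consider a process with just one choice, between the streams $x$ and $y$, and with paths labelled $u$ and $v$ leading to that choice. Neither stationary policy is best from both starting states.

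Moreover, with respect to $\preceq'$ and in the weak sense,
$$wx\text{ lies between }x\text{ and }w^\omega,\qquad (vw)^\omega\text{ lies between }v^\omega\text{ and }w^\omega.\tag{8}$$
For the first statement, let a path labelled $u$ lead to a choice between a loop labelled $w$ and an exit with stream $x$. The stationary plays are $ux$ and $uw^\omega$, and $uwx$ is a play. If $y$ is the $\preceq'$-greater of $x$ and $w^\omega$, then $uwx\preceq uy$. Since $u$ is arbitrary, $wx\preceq' y$. The lower bound is dual. The second statement follows in the same way from a choice between two loops.

Let $V$ be the chain of equivalence classes of $\preceq'$. Words act on $V$ by prefixing, and they act by nondecreasing maps. Denote the class of $w^\omega$ by $t_w$.

Form a graph with vertex set $V$ and an edge $(c,t)$ from $ct$ to $t$, for each $c\in C$ and $t\in V$. Its cycles correspond to the pairs $(w,t)$ with $w$ nonempty and $wt=t$. Among these let
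$$P=\{(w,t):t_w>t\},\qquad P'=\{(w,t):t_w\ge t\}.$$
Both are signs. Closure under concatenation, for them and their complements, follows from (8). A rotation of $(uv,t)$ has the form $(vu,vt)$. Prefixing $v$ sends the pair $(t_{uv},t)$ to $(t_{vu},vt)$, and prefixing $u$ sends it back. So the two pairs are ordered alike.

Let $K$ and the maps $h_{c,t}$ be given by Theorem 2. Choose a point of $K$ and call it $0$. We must allow for the fact that $c$ may send different classes to the same class. Call the edge $(c,t)$ *capped* if $ct'=ct$ for some $t'>t$, and *floored* if $ct'=ct$ for some $t'<t$. Define
$$k_{c,t}=\begin{cases}h_{c,t}&\text{if the edge is neither,}\\ h_{c,t}\wedge0&\text{if it is capped only,}\\ h_{c,t}\vee0&\text{if it is floored only,}\\ 0&\text{if it is both.}\end{cases}$$
Order $\Omega=V\times K$ lexicographically, and put
$$f_c(t,x)=(ct,\ k_{c,t}(x)).$$
This map is nondecreasing. The only case to check is $t<t'$ with $ct=ct'$, and then $k_{c,t}\le0\le k_{c,t'}$.

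We show that $f_w$ is a contraction. Let $t<t_w$. By (8), $wt\ge t$. If $wt>t$, then $f_w$ moves every point $(t,x)$ up.

If $wt=t$, then $(w,t)$ is an upper cycle, and none of its edges is capped. Otherwise we could rotate it to an upper cycle $(w',s)$ ending in a capped edge. Then $w's'=s$ for some $s'>s$, whereas (8) gives $w's'\ge\min(s',t_{w'})>s$. So $k\ge h$ on every edge of the cycle, and again $f_w$ moves every point $(t,x)$ up. Dually, $f_w$ moves $(t,x)$ down when $t>t_w$.

The cycle $(w,t_w)$ is middle, so the composite of the maps $h$ along it is a contraction. By distributivity, the composite of the maps $k$ along it is obtained from this contraction and constants by $\vee$ and $\wedge$. By Lemma 1 it too is a contraction. Hence $f_w$ is a contraction of $\Omega$, and its fixed point has first coordinate $t_w$.

It follows that the first coordinate of $R(x)$ is the class of $x$. So $R(x)\le R(y)$ implies $x\preceq' y$, and hence $x\preceq y$.

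**Proof that (b) implies (c).** Order $C$ totally. To the stream $x=c_1c_2\cdots$ assign the sequence
$$\hat x=\big(R(c_1c_2\cdots),\ c_1,\ R(c_2c_3\cdots),\ c_2,\ \dots\big),$$
and compare streams by the lexicographic order of these sequences. This total order extends $\prec$. If $x<y$, then $R(x)\le R(y)$, so $R(cx)\le R(cy)$, and it follows that $cx<cy$.

Let $x<w^\omega$. Prefixing $w$ gives $wx<w^\omega$, and it remains to show that $x<wx$. If $R(x)<z_w$, then $R(x)<R(wx)$ and we are done.

Otherwise $R(x)=z_w$. Then there is a finite block $B$ such that the sequence of $w^\omega$ is $B^\omega$ and the sequence of $wx$ is $B\hat x$. If $\hat x\ge B\hat x$, then $\hat x\ge B^n\hat x$ for all $n$, which contradicts $\hat x<B^\omega$ for large $n$. So $x<wx$. The case $x>w^\omega$ is dual.

**Proof that (c) implies (a).** The maps $x\mapsto cx$ form a discounting of $(L,<)$, with $R(x)=x$. Apply Theorem 1 twice, giving all states first to the maximizer and then to the minimizer. ∎

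Thus, for an admissible criterion, every game has a functional equation with a unique solution, and decisions attaining the extrema in (1) form a saddle point for the criterion. With the order in (c), the principle of optimality holds in the strong form discussed after Theorem 3 of [5]: the remainder of an optimal play is itself optimal.

Suppose that a criterion is defined on all infinite sequences, and that stationary policies are best and worst among all infinite paths. Then the stationary policies just obtained are optimal against arbitrary opposition. For once one of them is fixed, the opponent has a best reply which is stationary, and it yields an ultimately periodic play.

It should also be noted that we used admissibility only to obtain the completeness of $\preceq'$ and (8). These two conditions are therefore sufficient for admissibility.

## 6. THE LATTICE CASE

We return to the partially ordered setting of [5]. Let $\phi$ map $L$ into a distributive lattice $\Lambda$. A single best policy can no longer be expected. Say that *stationary policies suffice* for $\phi$ if, in every process, any plays $x_1,\dots,x_n$ from states $i_1,\dots,i_n$ (where $n\ge1$) satisfy
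$$\bigwedge_k\phi(x_k)\le\bigvee_\pi\bigwedge_k\phi(\pi(i_k)),\qquad \bigvee_k\phi(x_k)\ge\bigwedge_\pi\bigvee_k\phi(\pi(i_k)).\tag{9}$$
Here $\pi$ runs over the stationary policies.

A family of discountings acts coordinatewise on the product of its chains, and has a vector return $R$. Let $M$ be the sublattice of the product generated by $R(L)$. In (1), read maximum and minimum coordinatewise.

**Theorem 4.** Stationary policies suffice for $\phi$ if and only if $\phi=H\circ R$ for some family of discountings and some lattice homomorphism $H:M\to\Lambda$. In that case the functional equation of every game has exactly one solution $F$, its values lie in $M$, and
$$H(F(i))=\bigvee_\pi\bigwedge_\rho\phi(x_{i,\pi,\rho})=\bigwedge_\rho\bigvee_\pi\phi(x_{i,\pi,\rho}).$$
Here $x_{i,\pi,\rho}$ is the play from $i$ under stationary policies $\pi$ of the maximizer and $\rho$ of the minimizer.

**Proof.** By Theorem 1, each coordinate of a vector return satisfies (9). A lattice homomorphism preserves these inequalities.

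Conversely, assume (9). For each prime filter $U$ of $\Lambda$, consider the criterion with two classes which prefers the streams with $\phi(x)\in U$. In a given process, choose a preferred play from every state which has one. If there are such states, the first inequality of (9) and the primeness of $U$ give one stationary policy whose plays from all of them are preferred. This policy is best. The second inequality similarly gives a worst policy. So the criterion is admissible, and Theorem 3 gives a return $R_U$. Let $R=(R_U)_U$.

The indicator of $\phi(x)\in U$ is a nondecreasing function of $R_U(x)$, and a nondecreasing map between chains preserves $\vee$ and $\wedge$. Suppose that two lattice expressions in the vectors $R(x)$ are equal. Then the corresponding expressions in the $\phi(x)$ belong to the same prime filters. They are equal, since prime filters separate the elements of a distributive lattice [2]. Thus $R(x)\mapsto\phi(x)$ extends to a homomorphism $H$.

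Finally, apply Theorem 1 in each coordinate. It gives a unique $F$, with
$$F(i)=\bigvee_\pi\bigwedge_\rho R(x_{i,\pi,\rho})=\bigwedge_\rho\bigvee_\pi R(x_{i,\pi,\rho}).$$
Apply $H$. ∎

When the maximizer owns every state, $H(F(i))$ is the least upper bound of the attainable values. The theorem does not describe the set of nondominated values.

## 7. THE LOCAL CASE

In [5] local maxima are taken with respect to the order topology. In a finite game it is natural instead to call two policies neighbors when they differ at one state.

A policy may be undominated by its neighbors without being optimal. Take the average return and two states, each with a loop of reward $0$ and a move of reward $1$ to the other. The policy which uses both loops has average $0$ from each state, and so do its neighbors. The policy which uses both moves has average $1$. The return supplied by Theorem 3 always removes this difficulty.

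Fix an admissible criterion, a discounting as in Theorem 3(b), and a game. For a stationary policy $\pi$ of the maximizer, let $T_\pi$ be the operator (1) with his other decisions deleted, and let $F_\pi$ be its fixed point. By Theorem 1, $F_\pi(i)$ is the return which $\pi$ guarantees from $i$. Order these vectors coordinatewise. Call a decision $(i,c,j)$ of the maximizer *improving* if $f_c(F_\pi(j))>F_\pi(i)$.

**Theorem 5.** If $\pi'$ is obtained from $\pi$ by adopting improving decisions at one or more states, then $F_{\pi'}\ge F_\pi$ and $F_{\pi'}\ne F_\pi$. If there is no improving decision, then $\pi$ is optimal for the original criterion from every state. Hence a policy whose vector $F_\pi$ is dominated by that of no neighbor is optimal, and every sequence of improvements reaches an optimal policy after finitely many steps.

**Proof.** In the first case $F_\pi\le T_{\pi'}F_\pi$, with strict inequality somewhere, and Theorem 1(i) applies. In the second case $F_\pi=TF_\pi$, and Theorem 1(iii) applies. The rest follows because there are finitely many stationary policies. ∎

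Thus Howard's method [11] is valid for every admissible criterion, once its ties have been suitably broken.

## 8. THE REAL CASE

Call a discounting *Archimedean* if, whenever $x\le y<z_w$, some iterate $f_w^n(x)$ exceeds $y$. This holds if the chain is conditionally complete and the maps preserve least upper bounds, since otherwise the least upper bound of the iterates would be a fixed point below $z_w$. In particular it holds for continuous maps of a real interval.

Any finitely many strict comparisons of average returns are reproduced by Example A with $\lambda$ near $1$. One might hope that nonlinear real contractions do the same for every admissible criterion. The following example shows that they do not. It also shows that the chain in Theorem 3 cannot be required to have completeness and continuity properties like those assumed in [5].

**Theorem 6.** There is an admissible criterion on three outcomes $a,b,d$ which strictly prefers each of $a^\omega$ and $(dba)^\omega$ to each of $b^\omega$ and $(daab)^\omega$. No Archimedean discounting has a return satisfying these four strict inequalities.

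**Proof.** Associate with $a,b,d$ the real maps $x+1$, $4x$ and $(x-3)/4$. Call a nonempty word *good* if its composite $\lambda x+\mu$ has $\lambda<1$, or has $\lambda=1$ and $\mu>0$. The good words, and also the others, are closed under concatenation and rotation. Prefer the streams with good periods to the rest. This criterion ignores prefixes and satisfies (8), so it is admissible. The words $dba$ and $daab$ give $x+\frac14$ and $x-\frac14$, and the four preferences follow.

Suppose that an Archimedean discounting reproduces them. Put $x=\max(z_b,z_{daab})$, so that $x<z_a$ and $x<z_{dba}$. Then $f_{dba}(x)>x\ge f_{daab}(x)$, and hence
$$f_{ba}(x)>f_{aab}(x).$$
Since $f_b(x)\le x<z_a$, there is an $n\ge0$ with $f_{a^nb}(x)\le x<f_{a^{n+1}b}(x)$. For $w=a^nb$ we therefore have
$$f_w(x)\le x,\qquad f_w(f_a(x))\ge f_{a^{n+2}b}(x)\ge f_a(x).$$
As $f_w$ is a contraction, these inequalities give $f_a(x)\le z_w\le x$. But $f_a(x)>x$, because $x<z_a$. ∎

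## REFERENCES

1. Bellman, R., *Dynamic Programming*, Princeton University Press, 1957.
2. Birkhoff, G., *Lattice Theory*, 3rd ed., American Mathematical Society, 1967.
3. Blackwell, D., "Discrete Dynamic Programming," *Ann. Math. Statist.* 33 (1962), 719–726.
4. Boros, E., K. Elbassioni, V. Gurvich, and K. Makino, "A Nested Family of $k$-total Effective Rewards for Positional Games," arXiv:1412.6072.
5. Brown, T. A., and R. E. Strauch, *Dynamic Programming in Multiplicative Lattices*, The RAND Corporation, RM-4208-PR, 1964.
6. Denardo, E. V., "Contraction Mappings in the Theory Underlying Dynamic Programming," *SIAM Review* 9 (1967), 165–177.
7. Fuchs, L., *Partially Ordered Algebraic Systems*, Pergamon Press, 1963.
8. Gimbert, H., and W. Zielonka, "When Can You Play Positionally?" *MFCS 2004*, 686–697.
9. Gimbert, H., and W. Zielonka, "Games Where You Can Play Optimally Without Any Memory," *CONCUR 2005*, 428–442.
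10. Gimbert, H., and W. Zielonka, "Deterministic Priority Mean-Payoff Games as Limits of Discounted Games," *ICALP 2006*, 312–323.
11. Howard, R. A., *Dynamic Programming and Markov Processes*, MIT Press, 1960.
12. Jenei, S., "Group Representation for Even and Odd Involutive Commutative Residuated Chains," *Studia Logica* 110 (2022), 881–922.
13. Kozachinskiy, A., "Continuous Positional Payoffs," *CONCUR 2021*; full version, arXiv:2012.09047.
14. Kozachinskiy, A., "Energy Games over Totally Ordered Groups," arXiv:2205.04508.
15. Lawson, M. V., *Inverse Semigroups: The Theory of Partial Symmetries*, World Scientific, 1998.
16. Ohlmann, P., "Characterizing Positionality in Games of Infinite Duration over Infinite Graphs," *LICS 2022*, Article 22.
17. Sargent, T. J., and J. Stachurski, "Dynamic Programs on Partially Ordered Sets," arXiv:2308.02148.
18. Vöge, J., and M. Jurdziński, "A Discrete Strategy Improvement Algorithm for Solving Parity Games," *CAV 2000*, 202–215.
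19. Wang, S., "Strong Standard Completeness of a Hypersequent Calculus for Cyclic Involutive Residuated Lattices," arXiv:2611.19940.
20. Yetter, D. N., "Quantales and (Noncommutative) Linear Logic," *J. Symbolic Logic* 55 (1990), 41–64.
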